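# A determinant proof of the Marčenko–Pastur theorem for weighted sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Li (2011) identified the limiting spectral distribution of a weighted sample covariance matrix $S$, in connection with the estimation of integrated covariance matrices. We give a short proof of their theorem that uses no resolvent expansion. The mean of $\det(I+tS)$ is computed exactly, and a martingale argument bounds the mean of its reciprocal. Markov's inequality then locates the spectrum. The limiting equations arise as the condition that two sums of Bernoulli variables and a Poisson variable have equal means. The proof needs only four moments, and no bound on the norm of the population matrix. We also deduce the limit theorem for the time-variation adjusted realized covariance matrix.

*Key words:* high dimension, weighted sample covariance matrix, expected determinant, Marčenko–Pastur equation, realized covariance matrix.

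## 1. Introduction

### 1.1. Background

Consider a $p$-dimensional log-price process
$$d\mathbf X_s=\boldsymbol\mu_s\,ds+\gamma_s\Lambda\,d\mathbf W_s,\qquad 0\le s\le 1,\tag{1.1}$$
where $\mathbf W$ is a standard Brownian motion, $\gamma$ is a scalar càdlàg process and $\operatorname{tr}(\Lambda\Lambda^T)=p$. Its *integrated covariance* (ICV) matrix is $\int_0^1\gamma_s^2\,ds\cdot\Lambda\Lambda^T$. Given increments $\Delta\mathbf X_1,\dots,\Delta\mathbf X_n$, the usual estimator is the *realized covariance* matrix $\Sigma_p^{\rm RCV}=\sum_\ell\Delta\mathbf X_\ell\Delta\mathbf X_\ell^T$.

When $\gamma$ varies, the increments have unequal scales. This leads to the *weighted sample covariance matrix*
$$S_p=\sum_{\ell=1}^n w_\ell\,A_p\mathbf Z_\ell\mathbf Z_\ell^TA_p^T.\tag{1.2}$$
Zheng and Li (2011) found the limit of its *empirical spectral distribution* (ESD) when $p$ and $n$ grow proportionally. They also showed that normalizing the increments removes the effect of the weights. We reprove both results.

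### 1.2. Proofs in large dimensional random matrix theory

The case of equal weights goes back to Marčenko and Pastur (1967) and Silverstein (1995). With weights independent of the data, (1.2) is a separable covariance model; see Zhang (2006), Paul and Silverstein (2009), El Karoui (2009) and Couillet and Hachem (2014). Oriol (2024) gave a more concise proof for the weighted model under stronger assumptions. Yaskov (2016) gave a very short proof for $A_p=I$ and equal weights. Weights depending on the observations are studied by Péché (2026) and Xie (2026).

The standard route, taken in the short proofs as well, is through the resolvent. One expands it by removing one observation at a time, shows that its traces concentrate, and bounds the resulting errors. One then passes from an approximate equation to the exact one. For general $A_p$ and $w_\ell$ this involves a coupled system. The version in Zheng and Li (2011) uses eight auxiliary lemmas and the condition $\|A_pA_p^T\|=O(p^\delta)$ with $\delta<1/6$.

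### 1.3. From resolvents to determinants

We work instead with $D(t)=\det(I+tS_p)$ for $t>0$. Because $D(t)$ is affine in each rank-one summand of (1.2), its mean is explicit. For the same reason, $ED(t)\cdot E[1/D(t)]=e^{o(p)}$. Together these facts give a deviation inequality centered at the *exact* solution of the finite system (Proposition 1). No approximate equation appears, and no separate concentration theorem is needed.

Several ingredients are known.

- Expected determinants of this type are used to bound channel capacity [Shin and Lee (2003)].
- Averaging a determinant over one rank-one term at a time is central to Marcus, Spielman and Srivastava (2015).
- Friedland, Rider and Zeitouni (2004) compare random determinants with their means, using concentration of measure.
- Reading the coefficients of a real-rooted polynomial as tilted Bernoulli probabilities is classical. Jalowy, Kabluchko and Marynych (2025) use it to find limiting distributions of zeros.
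- The deterministic analysis of the limiting system at complex arguments is standard. We construct the solution by iteration, as in Hachem, Loubaton and Najim (2007), and prove uniqueness by the Cauchy–Schwarz argument of Silverstein (1995) and Paul and Silverstein (2009).

What we believe to be new is the resulting proof: Lemmas 4 and 5 and their combination in Proposition 1.

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

*Notation.* We write $F^B$ for the ESD of a symmetric matrix $B$, $\|B\|$ for its spectral norm and $\|B\|_1$ for its trace norm. We set $\mathbb C_+=\{z:\operatorname{Im}z>0\}$ and $m_F(z)=\int(x-z)^{-1}dF(x)$. The $k$th elementary symmetric polynomial is $e_k$. Given weights $w_1,\dots,w_n$, the step function $w^{(n)}$ equals $nw_\ell$ on $((\ell-1)/n,\ell/n]$.

## 2. Main results

### 2.1. Weighted sample covariance matrices

For each $p$, let $A_p$ be a random $p\times p$ matrix, $w_1,\dots,w_n$ positive random weights, and $\mathbf Z_1,\dots,\mathbf Z_n$ random vectors in $\mathbb R^p$.

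**Theorem 1.** *Let $p/n\to y\in(0,\infty)$. Suppose there are constants $\kappa,\nu$ and nonrandom sets $\mathcal I_p\subset\{1,\dots,p\}$ with $\#\mathcal I_p=o(p)$ such that:*

- **(A.i)** *the entries $Z_\ell^{(j)}$, $\ell\le n$, $j\notin\mathcal I_p$, are independent, have mean $0$, variance $1$ and fourth moment at most $\nu$, and are jointly independent of $(A_p,w_1,\dots,w_n)$;*
- **(A.ii)** *almost surely, the ESD of $\Sigma_p:=A_pA_p^T$ converges weakly to a probability distribution $H$;*
- **(A.iii)** *almost surely, $nw_\ell\le\kappa$ for all $n,\ell$, and $w^{(n)}$ converges in $L^1[0,1]$ to a function $(w_s)$ with $\int_0^1w_s\,ds>0$.*

*Then, almost surely, $F^{S_p}$ converges weakly to a probability distribution $F^w$ with*
$$m_{F^w}(z)=-\frac1z\int\frac{dH(\tau)}{1+\tau M},\qquad z\in\mathbb C_+,\tag{2.1}$$
*where $(M,\widetilde m)$ solves*
$$M=-\frac1z\int_0^1\frac{w_s\,ds}{1+y\widetilde mw_s},\qquad \widetilde m=-\frac1z\int\frac{\tau\,dH(\tau)}{1+\tau M}.\tag{2.2}$$
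*If $H\ne\delta_0$, then $(M,\widetilde m)$ is the unique solution of (2.2) in $\mathbb C_+\times\mathbb C_+$. If $H=\delta_0$, then $\widetilde m=0$ and $F^w=\delta_0$.*

**Remark 1.** Taking $A_p=\Sigma_p^{1/2}$ gives Theorem 1 of Zheng and Li (2011). Condition (A.i) lets the weights depend on the coordinates in $\mathcal I_p$, as their assumption (A.vi) does. They further assume i.i.d. entries with all moments, a finite second moment of $H$, and a bound on $\|\Sigma_p\|$. None of these is needed here.

### 2.2. The time-variation adjusted realized covariance (TVARCV) matrix

Let the process (1.1) be observed at times $0=s_0<\dots<s_n=1$. Put $\theta_p=\int_0^1\gamma_s^2\,ds$, and let $\Sigma_p=\theta_p\Lambda\Lambda^T$ be the ICV matrix. The TVARCV matrix of Zheng and Li is
$$\widehat\Sigma_p=\frac{\operatorname{tr}\Sigma_p^{\rm RCV}}n\sum_{\ell=1}^n\frac{\Delta\mathbf X_\ell\Delta\mathbf X_\ell^T}{|\Delta\mathbf X_\ell|^2}.$$
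The next result contains their Theorem 2.

**Theorem 2.** *Let $p/n\to y\in(0,\infty)$. Suppose that, for constants $C$ and $\delta_1,\delta_2\ge0$ with $\delta_1+\delta_2<1/2$:*

- **(C.i)** *$|\mu_s^{(j)}|\le C$ and $1/C\le|\gamma_s|\le C$ for all $s,j$;*
- **(C.ii)** *$(\gamma,\Lambda)$ is independent of $\{W^{(j)}:j\notin\mathcal I_p\}$, for nonrandom sets with $\#\mathcal I_p\le Cp^{\delta_1}$;*
- **(C.iii)** *almost surely, $\|\Sigma_p\|\le Cp^{\delta_2}$ and $F^{\Sigma_p}$ converges weakly to a probability distribution $H$;*
- **(C.iv)** *the observation times are independent of $(\boldsymbol\mu,\gamma,\Lambda,\mathbf W)$, and $n(s_\ell-s_{\ell-1})\le C$.*

*Then, almost surely, $F^{\widehat\Sigma_p}$ converges weakly to the distribution $F$ given by Theorem 1 with $w_s\equiv1$. It satisfies*
$$m_F(z)=\int\frac{dH(\tau)}{\tau\{1-y(1+zm_F(z))\}-z},\qquad z\in\mathbb C_+.\tag{2.3}$$

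## 3. Proofs

### 3.1. Preliminaries

We use two standard inequalities for symmetric $p\times p$ matrices, with eigenvalues $x_j(\cdot)$ in increasing order:
$$\sup_x|F^B(x)-F^{B'}(x)|\le\frac{\operatorname{rank}(B-B')}p,\qquad \sum_j|x_j(B)-x_j(B')|\le\|B-B'\|_1.\tag{3.1}$$
See Bai and Silverstein (2010, Theorem A.43) and Mirsky (1960). The second is needed only for Theorem 2.

The first lemma is classical [Darroch (1964)]; the proof is the extremal argument of Hoeffding (1956).

**Lemma 1.** *If a sum $X$ of $N$ independent Bernoulli variables has integer mean $m$, then $P(X=m)\ge1/(N+1)$.*

*Proof.* Among success probabilities $(q_i)$ with sum $m$ that minimize $P(X=m)$, choose one with least $\sum q_i^2$. Suppose two of the $q_i$ are distinct and lie in $(0,1)$. With their sum fixed, $P(X=m)$ is an affine function of their product, and the product can be moved in either direction. By minimality this function is constant. Replacing both by their average then lowers $\sum q_i^2$, a contradiction.

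So the minimizing $X$ is a constant plus a binomial variable with integer mean. Such a binomial has its mean as a mode, and $X$ takes at most $N+1$ values. ∎

Now fix *data* $(y,H,w)$, where $y>0$, $H$ is a probability distribution on $[0,\infty)$, $0\le w\le\kappa$ and $\int w>0$. Define
$$f_t(a)=t\int\frac{\tau\,dH(\tau)}{1+a\tau},\qquad g_t(b)=t\int_0^1\frac{w_s\,ds}{1+ybw_s},\qquad \varphi(a)=\int\frac{a\tau\,dH(\tau)}{1+a\tau}.$$
With $t=-1/z$, the system (2.2) reads $M=g_t(\widetilde m)$, $\widetilde m=f_t(M)$.

**Lemma 2.** *For $t>0$ there is $M(t)\in(0,\kappa t]$ such that $g_t(f_t(a))-a$ has the sign of $M(t)-a$ for all $a>0$. If data with a common $\kappa$ converge to $(y,H,w)$, weakly in the second argument and in $L^1$ in the third, then the corresponding values of $\varphi(M(t))$ converge.*

*Proof.* Since $f_t(a)=t\varphi(a)/a$,
$$\Psi(a):=\frac{g_t(f_t(a))}a=\int_0^1\frac{tw_s\,ds}{a+ytw_s\varphi(a)}.$$
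The function $\varphi$ is continuous and nondecreasing, with $\varphi(0+)=0$. So $\Psi$ is continuous and strictly decreasing, $\Psi(0+)=\infty$, and $\Psi(a)\le\kappa t/a$. Let $M(t)$ be the root of $\Psi=1$.

If the data converge, then $\varphi$, and hence $\Psi$, converge pointwise. By monotonicity and continuity, so do $M(t)$ and $\varphi(M(t))$. ∎

### 3.2. A deviation inequality

In this subsection $A=A_p$ and the weights $0<w_\ell\le\kappa/n$ are nonrandom, and (A.i) holds with $\mathcal I_p=\varnothing$. Write $S=S_p$, and let $\tau_1,\dots,\tau_p$ be the eigenvalues of $\Sigma=AA^T$.

Fix $t>0$ and apply Lemma 2 to the data $(p/n,F^\Sigma,w^{(n)})$. Put $a=M(t)$, $b=pf_t(a)$ and $\lambda=p\varphi(a)\le p$. The equation $a=g_t(f_t(a))$ says that $a=t\sum_\ell w_\ell/(1+bw_\ell)$. Hence
$$\lambda=\sum_{j=1}^p\frac{a\tau_j}{1+a\tau_j}=\frac{ab}t=\sum_{\ell=1}^n\frac{bw_\ell}{1+bw_\ell}.\tag{3.2}$$

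**Proposition 1.** *Let $T=\sum_j tx_j/(1+tx_j)$, where the $x_j$ are the eigenvalues of $S$. For $0<\varepsilon\le1$,*
$$P(|T-\lambda|\ge\varepsilon p)\le2\sqrt R\,e^{-\varepsilon^2p/8},\qquad R:=3\sqrt p\,(p+n+1)\exp\big(\kappa t\sqrt{2\nu p}\,\|\Sigma\|\big).$$

If $\Sigma=0$, then $T=\lambda=0$. We therefore assume $\Sigma\neq0$, so that $b,\lambda>0$. The proposition follows from three facts about $D(t)=\det(I+tS)$.

**Lemma 3.** *For every $v>0$, $\;ED(v)=\sum_{k\ge0}k!\,v^ke_k(\tau_1,\dots,\tau_p)\,e_k(w_1,\dots,w_n)$.*

*Proof.* Let $Y$ have columns $\sqrt{w_\ell}A\mathbf Z_\ell$, so that $S=YY^T$. By the Cauchy–Binet formula,
$$D(v)=\sum_kv^k\sum_{\#J=\#J'=k}(\det Y_{J,J'})^2.$$
The columns of $Y$ are independent, with second moment matrices $w_\ell\Sigma$. Expanding both factors of the square over permutations gives
$$E(\det Y_{J,J'})^2=k!\,\det\Sigma_{J,J}\prod_{\ell\in J'}w_\ell.$$
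Finally, the principal $k\times k$ minors of $\Sigma$ sum to $e_k(\tau_1,\dots,\tau_p)$. ∎

**Lemma 4.** *For every $u>0$, $\;ED(ut)\le3\sqrt p\,(p+n+1)\,e^{\lambda(u-1)}\,ED(t)$.*

*Proof.* Let $K$ and $L$ be independent sums of independent Bernoulli variables, whose success probabilities are the terms of the first and the last sum in (3.2), respectively. Both have mean $\lambda$. Since $1+x\le e^x$, both $Ev^K$ and $Ev^L$ are at most $e^{\lambda(v-1)}$ for all $v>0$. Let $\pi_k=e^{-\lambda}\lambda^k/k!$.

As functions of $k$, $P(K=k)$ is proportional to $a^ke_k(\tau_1,\dots,\tau_p)$, and $P(L=k)$ to $b^ke_k(w_1,\dots,w_n)$. Since $ab/\lambda=t$, Lemma 3 becomes
$$ED(ut)=c\sum_{k=0}^pu^k\,\frac{P(K=k)\,P(L=k)}{\pi_k},\tag{3.3}$$
where $c>0$ does not depend on $u$.

For $1\le k\le p$, use $P(K=k)\le v^{-k}Ev^K$ with $v=k/\lambda$, together with $k!\le3\sqrt k\,(k/e)^k$. This gives
$$P(K=k)\le(\lambda/k)^ke^{k-\lambda}\le3\sqrt p\,\pi_k.$$
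Also $P(K=0)\le e^{-\lambda}=\pi_0$. Hence (3.3) yields
$$ED(ut)\le3c\sqrt p\,Eu^L\le3c\sqrt p\,e^{\lambda(u-1)}.$$

In the other direction, $\pi_k\le1$ gives $ED(t)\ge c\,P(K=L)$. The variable $K+(n-L)$ is a sum of $p+n$ independent Bernoulli variables with mean $n$. By Lemma 1, $P(K=L)\ge1/(p+n+1)$. ∎

**Lemma 5.** *$ED(t)\cdot E[1/D(t)]\le\exp\big(\kappa t\sqrt{2\nu p}\,\|\Sigma\|\big)$.*

*Proof.* Let $E_\ell$ denote expectation given $\mathbf Z_1,\dots,\mathbf Z_\ell$, and put $D_\ell=E_\ell D(t)$. Fix $\ell$, and let $S'$ be $S$ without its $\ell$th summand. Then
$$D(t)=D'\,(1+\mathbf Z_\ell^TB\mathbf Z_\ell),\qquad D'=\det(I+tS'),\quad B=tw_\ell A^T(I+tS')^{-1}A.$$
The pair $(D',B)$ does not involve $\mathbf Z_\ell$, and $0\le B\le tw_\ell\|\Sigma\|I$. The weighted average $\bar B=E_{\ell-1}(D'B)/E_{\ell-1}D'$ obeys the same bounds. Integrating out first $\mathbf Z_{\ell+1},\dots,\mathbf Z_n$ and then $\mathbf Z_\ell$ gives
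$$\frac{D_{\ell-1}}{D_\ell}=\frac{1+\operatorname{tr}\bar B}{1+\mathbf Z_\ell^T\bar B\mathbf Z_\ell}\le1+\big|\mathbf Z_\ell^T\bar B\mathbf Z_\ell-\operatorname{tr}\bar B\big|.$$
Given $\mathbf Z_1,\dots,\mathbf Z_{\ell-1}$, the quadratic form has mean $\operatorname{tr}\bar B$ and variance
$$\sum_j\bar B_{jj}^2\big(E(Z_\ell^{(j)})^4-1\big)+2\sum_{i\ne j}\bar B_{ij}^2\le2\nu p\|\bar B\|^2.$$
Therefore $E_{\ell-1}(D_{\ell-1}/D_\ell)\le\exp(tw_\ell\sqrt{2\nu p}\,\|\Sigma\|)$.

The product of these ratios over $\ell$ is $ED(t)/D(t)$. Take its expectation by conditioning successively for $\ell=n,\dots,1$, and use $\sum_\ell w_\ell\le\kappa$. ∎

*Proof of Proposition 1.* For $u>0$ and $q\in[0,1]$ we have $u^q\le1-q+qu$. Take $q=tx_j/(1+tx_j)$ and multiply over $j$ to get
$$u^T\le D(ut)/D(t).$$
By the Cauchy–Schwarz inequality and Lemmas 4 and 5,
$$(Eu^{T/2})^2\le ED(ut)\cdot E[1/D(t)]\le R\,e^{\lambda(u-1)}.$$
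Put $u=e^h$ with $h=\pm\varepsilon/2$. Since $e^h-1-h\le h^2$ and $\lambda\le p$,
$$E\,e^{\pm\varepsilon(T-\lambda)/4}\le\sqrt R\,e^{\varepsilon^2p/8}.$$
Markov's inequality completes the proof. ∎

### 3.3. Proof of Theorem 1

*Step 1: reduction.* Let $\Pi$ be the spectral projection of $\Sigma_p$ for $[0,p^{1/4}]$, and let $Q$ be the projection onto the coordinates outside $\mathcal I_p$. Replacing $A_p$ by $\Pi A_pQ$ changes it by a matrix of rank at most
$$p\{1-F^{\Sigma_p}(p^{1/4})\}+\#\mathcal I_p,$$
which is $o(p)$ almost surely. It thus changes $\Sigma_p$ and $S_p$ by matrices of rank $o(p)$. By (3.1), this affects neither (A.ii) nor the conclusion.

The coordinates in $\mathcal I_p$ now play no role in $S_p$, and we replace them by independent random signs. We may therefore assume that $\mathcal I_p=\varnothing$ and $\|\Sigma_p\|\le p^{1/4}$.

*Step 2: convergence.* Fix $t>0$ and apply Proposition 1 conditionally on $A_p$ and the weights. We have $\log R\le C_tp^{3/4}$ for a nonrandom constant $C_t$. By the Borel–Cantelli lemma, $(T-\lambda)/p\to0$ almost surely. By Lemma 2, $\lambda/p\to\varphi(M(t))$, where $\varphi$ and $M$ from now on refer to the limiting data. Thus, almost surely, for all rational $t>0$,
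$$\int\frac{dF^{S_p}(x)}{1+tx}=1-\frac Tp\longrightarrow\int\frac{dH(\tau)}{1+\tau M(t)}.$$
The integrand on the left vanishes at infinity. Hence every vague subsequential limit $F$ of $F^{S_p}$ satisfies
$$\int\frac{dF(x)}{1+tx}=\int\frac{dH(\tau)}{1+\tau M(t)}\tag{3.4}$$
for these $t$. Letting $t\downarrow0$ and using $M(t)\le\kappa t$ shows that $F$ has mass $1$.

The left side of (3.4) is holomorphic on $\Omega=\mathbb C\setminus(-\infty,0]$ and equals $m_F(-1/t)/t$. So (3.4) determines $F$, and $F^{S_p}$ converges weakly to this distribution, which we call $F^w$.

If $H=\delta_0$, then (3.4) gives $F^w=\delta_0$, and (2.1) and (2.2) hold with $\widetilde m=0$. Assume from now on that $H\ne\delta_0$. The remaining steps are deterministic.

*Step 3: complex arguments.* For $t\in\Omega$, let $\Gamma_t$ be the convex cone of nonzero numbers with argument between $0$ and $\arg t$, inclusive. If $\zeta\in\Gamma_t$ and $c\ge0$, then $1+c\zeta$ and $t/(1+c\zeta)$ lie in $\Gamma_t$. Projecting onto the bisector of $\Gamma_t$ gives
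$$|1+c\zeta|\ge(1+c|\zeta|)\cos(\tfrac12\arg t).$$
So $f_t$ and $g_t$ map $\Gamma_t$ continuously into itself, and $|g_t|\le\kappa|t|/\cos(\frac12\arg t)$ there.

The iterates $M_0=1$, $M_{k+1}(t)=g_t(f_t(M_k(t)))$ are therefore holomorphic, zero-free and locally uniformly bounded on $\Omega$. For $t>0$ the map $g_t\circ f_t$ is increasing, so by Lemma 2 they converge monotonically to $M(t)>0$. By the theorems of Vitali and Hurwitz, they converge on $\Omega$ to a zero-free holomorphic function, still denoted by $M$. It satisfies $M(t)\in\Gamma_t$ and $M(t)=g_t(f_t(M(t)))$.

By the identity theorem, (3.4) holds throughout $\Omega$. For $z\in\mathbb C_+$ and $t=-1/z\in\mathbb C_+$, this is (2.1), and $(M(t),f_t(M(t)))$ solves (2.2). Both components lie in $\mathbb C_+$, because $\arg(1+c\zeta)<\arg t$ for $\zeta\in\Gamma_t$, so that $t/(1+c\zeta)\in\mathbb C_+$.

*Step 4: uniqueness.* Let $t\in\mathbb C_+$, and let $(M,\widetilde m)\in\mathbb C_+\times\mathbb C_+$ be any solution of (2.2). Put
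$$\alpha=\int\frac{\tau^2\,dH(\tau)}{|1+\tau M|^2},\qquad\beta=\int_0^1\frac{yw_s^2\,ds}{|1+y\widetilde mw_s|^2}.$$
Both integrands are bounded. The first equation of (2.2) gives $\operatorname{Im}(t\overline M)=|t|^2\beta\operatorname{Im}\widetilde m$. The second then gives
$$\operatorname{Im}\widetilde m=\operatorname{Im}t\int\frac{\tau\,dH(\tau)}{|1+\tau M|^2}+\alpha\operatorname{Im}(t\overline M)>|t|^2\alpha\beta\operatorname{Im}\widetilde m.$$
Hence $|t|^2\alpha\beta<1$. Given two solutions, subtract their equations and apply the Cauchy–Schwarz inequality:
$$|M_1-M_2|\le|t|\sqrt{\beta_1\beta_2}\,|\widetilde m_1-\widetilde m_2|\le|t|^2\sqrt{\alpha_1\beta_1\alpha_2\beta_2}\,|M_1-M_2|.$$
The last coefficient is less than $1$, so the two solutions coincide. ∎

### 3.4. Proof of Theorem 2

Put
$$v_\ell=\int_{s_{\ell-1}}^{s_\ell}\gamma_s^2\,ds,\qquad \mathbf Z_\ell=v_\ell^{-1/2}\int_{s_{\ell-1}}^{s_\ell}\gamma_s\,d\mathbf W_s,\qquad \mathbf V_\ell=Q\mathbf Z_\ell,$$
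with $Q$ as in Step 1. Given $\gamma$, $\Lambda$ and the observation times, the entries $Z_\ell^{(j)}$ with $j\notin\mathcal I_p$ are independent standard normal variables. We have
$$\Delta\mathbf X_\ell=\sqrt{v_\ell}\,(\Lambda\mathbf V_\ell+\boldsymbol\xi_\ell),\qquad\boldsymbol\xi_\ell=\Lambda(\mathbf Z_\ell-\mathbf V_\ell)+v_\ell^{-1/2}\int_{s_{\ell-1}}^{s_\ell}\boldsymbol\mu_s\,ds.$$
We claim that, almost surely and uniformly in $\ell$,
$$|\boldsymbol\xi_\ell|^2=o(p),\qquad|\Lambda\mathbf V_\ell|^2=p+o(p).\tag{3.5}$$

Note that $\|\Lambda\|^2=\|\Sigma_p\|/\theta_p=O(p^{\delta_2})$, and fix $k\ge2$. By (C.i) and (C.iv), the drift term in $\boldsymbol\xi_\ell$ has squared length $O(p/n)=O(1)$. By (C.i) and the Burkholder–Davis–Gundy inequality, applied given the observation times, the $2k$th moments of all the $Z_\ell^{(j)}$ are uniformly bounded. So $|\boldsymbol\xi_\ell|^2$ has $L^k$ norm $O(p^{\delta_1+\delta_2})$.

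Given $\Lambda$, the variable $|\Lambda\mathbf V_\ell|^2$ is a linear combination of at most $p$ independent $\chi_1^2$ variables. The coefficients are $O(p^{\delta_2})$, and their sum is $\operatorname{tr}(\Lambda Q\Lambda^T)=p-O(p^{\delta_1+\delta_2})$. By the Marcinkiewicz–Zygmund inequality, $|\Lambda\mathbf V_\ell|^2-p$ has $L^k$ norm $O(p^{1/2+\delta_2})$.

Both exponents are less than $1$. Markov's inequality with large $k$, a union bound over $\ell$ and the Borel–Cantelli lemma now give (3.5).

Since $\sum_\ell v_\ell=\theta_p\le C^2$, (3.5) implies $\operatorname{tr}\Sigma_p^{\rm RCV}=p\theta_p(1+o(1))$. Consequently, with $\mathbf r_\ell=\sqrt{\theta_p}\,\Lambda\mathbf V_\ell$,
$$\mathbf x_\ell:=\sqrt{\operatorname{tr}\Sigma_p^{\rm RCV}}\;\frac{\Delta\mathbf X_\ell}{|\Delta\mathbf X_\ell|}=\mathbf r_\ell+o(\sqrt p)$$
in Euclidean norm, uniformly in $\ell$. Put $S_p=n^{-1}\sum_\ell\mathbf r_\ell\mathbf r_\ell^T$. As $\widehat\Sigma_p=n^{-1}\sum_\ell\mathbf x_\ell\mathbf x_\ell^T$, we obtain
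$$\|\widehat\Sigma_p-S_p\|_1\le\max_\ell|\mathbf x_\ell-\mathbf r_\ell|\,(|\mathbf x_\ell|+|\mathbf r_\ell|)=o(p).$$
Theorem 1 applies to $S_p$, with $A_p=\sqrt{\theta_p}\,\Lambda$, the vectors $\mathbf V_\ell$ and $w_\ell=1/n$. By the second inequality in (3.1), $F^{\widehat\Sigma_p}$ has the same limit $F$ as $F^{S_p}$.

Finally, let $w_s\equiv1$ and $t=-1/z$. The first equation of (2.2) gives $M/t=1-yM\widetilde m/t$. The second, together with (2.1), gives $M\widetilde m/t=1+zm_F(z)$. Substituting $M/t=1-y(1+zm_F(z))$ into (2.1) yields (2.3). ∎

## 4. Conclusion and discussions

The proof of Theorem 1 separates the two ways in which the model enters.

- The *form of the limit* comes from Lemmas 3 and 4. These use only the independence of the observations and their second moments. The system (2.2) is the limit of the equal-means condition (3.2).
- The *convergence* comes from Lemma 5. Fourth moments and independence of the coordinates are used only there, to bound the first absolute moment of a centered quadratic form.

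The argument therefore extends directly. Suppose the $\mathbf Z_\ell$ are independent of each other and of $(A_p,w_1,\dots,w_n)$, with $E\mathbf Z_\ell\mathbf Z_\ell^T=I$. Suppose also that, for some positive sequence $\epsilon_p\to0$,
$$E|\mathbf Z_\ell^TB\mathbf Z_\ell-\operatorname{tr}B|\le\epsilon_p\,p\,\|B\|$$
for all $\ell$ and all nonrandom $B\ge0$. This is an $L^1$ form of the condition in Yaskov (2016). Replace $\sqrt{2\nu p}$ by $\epsilon_pp$ in Lemma 5, and $p^{1/4}$ by $\epsilon_p^{-1/2}$ in Step 1. Then $\log R=o(p)$, and the conclusion of Theorem 1 follows as before.
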